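# Exact Metric Clustering to Minimize the Sum of Radii, Without the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of covering an $n$-point metric space by $k$ balls of minimum total radius. A clustering has *density* at most $\lambda$ if, for every $s>0$, each ball of radius $s$ meets at most $\lambda$ clusters of radius at least $s$. We give a randomized algorithm that takes $\lambda$ as input and uses $n^{2\lambda+O(1)}$ arithmetic operations. If some optimal clustering has density at most $\lambda$, it returns an optimal solution with probability at least $1/2$. The aspect ratio $\Delta$ does not enter the running time. Optimal clusterings always have density at most $\log_2\Delta+5$, so every instance can be solved in $n^{2\log_2\Delta+O(1)}$ time. However large $\Delta$ is, the time is polynomial for graphs with a bounded number of distinct edge lengths, and for instances where giving up one ball raises the optimum by a fixed factor greater than one. Under the randomized $k$-Orthogonal Vectors hypothesis, the exponent $2\lambda+O(1)$ is optimal up to the additive constant.

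**Keywords** Clustering · Sum of radii · Exact algorithm · Fine-grained complexity

## 1 Introduction

The sum of the cluster radii is a standard measure of the quality of a clustering. It arises, for example, when a limited number of transmitters must reach a set of clients and each transmitter pays for its range. Unlike the $k$-center and $k$-median objectives, it can be minimized exactly in quasi-polynomial time when the distances lie in a polynomial range. In this paper we show that the range of the distances can be replaced by a local property of the solution.

Let $(P,d)$ be a metric space with $n$ points, and write $B(c,r)=\{p\in P: d(c,p)\le r\}$ for $c\in P$ and $r\ge0$. A *$k$-cover* is a set of at most $k$ balls whose union is $P$. Its *cost* is the sum of their radii. The *$k$-cover problem* is the following.

> Find a $k$-cover of $P$ whose cost is as small as possible.

We denote the optimal cost by $\mathrm{OPT}_k$. The *aspect ratio* $\Delta$ is the largest distance divided by the smallest nonzero distance. Logarithms written $\log$ are to base 2. Running times count arithmetic operations and comparisons. For rational distances of $b$ bits, the bit complexity is larger by a fixed polynomial in $n$ and $b$.

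Gibson, Kanade, Krohn, Pirwani and Varadarajan [8] solve the problem exactly in randomized $n^{O(\log n\log\Delta)}$ time. They also prove it NP-hard when $\Delta$ is exponential. Banerjee, Bartal, Gottlieb and Hovav [1] lower the running time to $n^{O(\log n\log\log n+\log\Delta)}$ (see also the account in [10]). Polynomial time is possible in Euclidean spaces of fixed dimension, if costs can be compared efficiently [9]. Ravichandran and Reyzin [12] solve $\gamma$-stable instances, for $1<\gamma<2$, in deterministic $n^{O((\gamma-1)^{-5})}$ time.

Constant factor approximations [4, 5] have recently been superseded by the approximation scheme of Grandoni, Gupta and Yadav [10]. Feng et al. [6] give a deterministic $(1+\epsilon)$-approximation, which also allows outliers, in $(n/\epsilon)^{\log(1/\epsilon)+O(1)}$ time. If the distances are integers bounded by $U$, taking $\epsilon<1/U$ makes their scheme exact. For general distances, the accuracy needed for exactness is not controlled by the aspect ratio.

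On the negative side, Gadekar [7] shows that the problem is W[2]-hard with parameter $k$. Feng et al. [6] adapt his reduction to show that the exponent of $n$ must be at least $k$, for fixed $k\ge4$, under the $k$-Orthogonal Vectors hypothesis.

### Our Results

A *$k$-clustering* is a partition of $P$ into at most $k$ nonempty clusters, together with a center $c_S\in P$ for each cluster $S$. The *radius* of $S$ is $r_S=\max_{p\in S}d(c_S,p)$, and the cost of a family of clusters is the sum of their radii. The cheapest $k$-clustering costs $\mathrm{OPT}_k$. The *density* of a clustering is

$$\max_{x\in P,\ s>0}\ \bigl|\{S:\ r_S\ge s,\ S\cap B(x,s)\ne\emptyset\}\bigr|.$$

The term is borrowed from the low-density scenes of computational geometry [3].

Our first result is a randomized algorithm that takes an integer $\lambda\ge1$ and runs in $n^{2\lambda+O(1)}$ time on any metric. With probability at least $1/2$, its $k$-cover is as cheap as every $k$-clustering of density at most $\lambda$. The additive constant in the exponent is absolute, but it is large and we have not optimized it.

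Our second result bounds the density of optimal clusterings. It never exceeds $\log\Delta+5$, which improves the exact algorithms of [1, 8] to $n^{2\log\Delta+O(1)}$ time for arbitrary real distances. We also obtain exact algorithms whose running times do not involve $\Delta$ at all. Here are three of them.

- If $d$ is the shortest-path metric of a graph on $P$ with $g$ distinct edge lengths, the time is $n^{O(g)}$. The case $g=1$ was asked about in [8].
- If we are promised that $\mathrm{OPT}_{k-1}\ge(1+\epsilon)\mathrm{OPT}_k$, where $0<\epsilon\le1$, the time is $n^{2\log(1/\epsilon)+O(1)}$. A separation condition of this form was introduced for $k$-means by Ostrovsky et al. [11].
- For $\gamma$-stable instances with $1<\gamma<2$, the time is $n^{2\log(1/(\gamma-1))+O(1)}$. At the price of randomization, the exponent of [12] becomes logarithmic in $1/(\gamma-1)$.

Our final result is that, under the randomized $k$-Orthogonal Vectors hypothesis, the exponent cannot be brought below $2\lambda-4$ for any fixed $\lambda\ge4$. In the reductions of [6, 7, 8], a ball encodes one choice, through its center. In ours, each large ball encodes a second choice through its radius.

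The algorithm combines recursive partitioning with tables indexed by shared balls, as in [1, 6, 10]. Its closest predecessor is [6]. That paper already carves around the most populous pivot, charges unsuitable radii to the balls reached, and protects small shared balls. For the sum of diameters, it also restarts the recursion every $O(\log n)$ scales. We use versions of all four devices and prove what we need about them. The approximation scheme of [6] enlarges shared balls and stops at a small scale, and an exact algorithm can do neither. Our contributions are the exact guarantee in terms of density, the density bounds that avoid $\Delta$, and the matching lower bound.

Section 2 describes the algorithm, and Sect. 3 bounds the density of optimal clusterings. The lower bound is in Sect. 4, and Sect. 5 lists open questions.

## 2 Algorithm for General Metrics

Assume that $n\ge2$ and $1\le k\le n$. Throughout the section,

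$$L=\lceil\log 8n\rceil,\qquad \theta=2^{-L},\qquad K_0=2^{13},\qquad K=2^{18}.$$

We first generate polynomially many subsets of $P$, each with a list of partitions. A dynamic program then chooses among the partitions, remembering $\lambda+O(1)$ balls for each subset.

Our partitions should never separate points that are very close relative to the current scale. For a scale $\rho>0$, give the pair $p,q$ length $0$ if $d(p,q)\le\theta\rho$, and length $d(p,q)$ otherwise. Let $d_\rho$ be the resulting shortest-path pseudometric on $P$. A simple path has fewer than $n$ edges, so

$$d_\rho\le d\le d_\rho+\rho/8. \tag{1}$$

**Algorithm 1** Carve$(R,\rho,N)$

```
Require: A set R ⊆ P, a scale ρ > 0, and an integer N ≥ 2.
Ensure:  A sequence of at most N disjoint nonempty parts of R.
δ ← ρ/16 and α ← (4 ln N)/δ.
repeat N times, stopping early if R is empty:
    Choose x ∈ R maximizing |R ∩ B(x, δ)|.
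    Draw u from the exponential distribution of rate α,
      conditioned on u ≤ 2δ.
    Output the part {p ∈ R : d_ρ(x, p) ≤ δ + u} and remove it from R.
```

**Algorithm 2** Partitions$(X,\rho)$

```
Require: A nonempty set X ⊆ P and a scale ρ > 0.
Ensure:  A list of partitions of X.
Start with a list holding one empty sequence of parts.
for N = 2, 4, 16, 256, ... (squaring), through the first N ≥ |X|:
    Replace each sequence in the list by N^136 extensions. Each one
      appends the output of an independent call Carve(R, ρ, N), where
      R consists of the points of X in no part of the sequence.
Return the list.
```

We call an iteration of Algorithm 2 *phase $N$*. A part created in one phase is a single object, shared by all later extensions of its sequence. The last phase has $|X|\le N\le n^2$. Hence every returned sequence partitions $X$, and the call takes polynomial time. By (1), every part has diameter at most $6\delta+\rho/8=\rho/2$.

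A partition *splits* a cluster if the cluster meets more than one part.

**Lemma 1** *Let $\mathcal F$ be a family of clusters contained in $X$, of total cost $\mu\rho$ with $\mu\le1$. Let $Z\subseteq P$ have at most $K$ points. With probability at least $1-\mu/9$, Partitions$(X,\rho)$ returns a partition such that*

1. *at most $K_0$ clusters of $\mathcal F$ are split, and*
2. *no split cluster of $\mathcal F$ is contained in a ball $B(z,\sigma)$ with $z\in Z$, where $\sigma=\rho/(128K)$.*

*Proof* Consider one step of Carve, with current set $R$ and pivot $x$. Put $f(p)=d_\rho(x,p)-\delta$. Then $|f(p)-f(q)|\le d(p,q)$, and the new part is $\{p\in R:f(p)\le u\}$.

Call $S\in\mathcal F$ *intact* if $S\subseteq R$. The value $u$ *hits* an intact cluster $S$ if $u\ge\min_S f$. It splits $S$ if it lies in $I_S=[\min_S f,\max_S f)$, an interval of length at most $2r_S$. Let $w(u)$ be the total radius of the intact clusters hit by $u$. Call $u\in[0,2\delta]$ *safe* if it splits no intact cluster, or if all of the following hold:

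- $w(u)\ge\delta/4$;
- $u$ splits at most 128 intact clusters;
- $|u-f(z)|>\sigma$ for every $z\in Z$.

A partition produced by safe steps has both required properties. Indeed, a cluster that has been hit is no longer intact. The values of $w$ therefore sum to at most $\rho=16\delta$, and at most 64 steps split an intact cluster. So at most $64\cdot128=K_0$ clusters are split. Also, a value $u$ that splits a subset of $B(z,\sigma)$ satisfies $|u-f(z)|\le\sigma$.

Let $G$ be the set of safe values in a step, and write $|\cdot|$ for its length. An unsafe value in $[0,u]$ splits a cluster that $u$ hits. Thus

$$|[0,u]\setminus G|\le2w(u). \tag{2}$$

We claim that $|G|\ge\delta/2$. If $w(\delta)<\delta/4$, this follows from (2) with $u=\delta$. Otherwise every $u\in[\delta,2\delta]$ has $w(u)\ge\delta/4$. The intervals $I_S$ have total length at most $32\delta$, so the values lying in more than 128 of them have length at most $\delta/4$. The points of $Z$ exclude length at most $2\sigma K=\delta/4$. This proves the claim.

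The probability density of $u$ lies between $\alpha e^{-\alpha u}$ and $2\alpha$. By (2), conditionally on all earlier steps,

$$\mathbb E\bigl[\mathbf 1_{u\in G}\,e^{2\alpha w(u)}\bigr]\ \ge\ \int_G\alpha e^{-\alpha|G\cap[0,u]|}\,du\ =\ 1-e^{-\alpha|G|}\ \ge\ 1-N^{-2}.$$

Apply this inequality to the successive steps of one call to Carve. Since the values of $w$ sum to at most $\rho$, all the steps are safe with probability at least

$$e^{-2\alpha\rho}(1-N^{-2})^N\ge\tfrac12N^{-128}\ge N^{-129}.$$

There is a second estimate. In each step the unsafe values have length at most $2\mu\rho$. So some step is unsafe with probability at most $N\cdot2\alpha\cdot2\mu\rho\le256\mu N^2$.

Now follow, in each phase, the first extension whose steps are all safe. The probability that some phase offers none is at most

$$\sum_N256\mu N^2\,(1-N^{-129})^{N^{136}-1}\ \le\ 256\mu\sum_N N^2e^{-N^6}\ \le\ \mu/9.\qquad\square$$

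A *tree for $\rho$* is the following random structure. Each node $v$ has a set $X_v$ and a scale $\rho_v$. The root has set $P$ and scale $\rho$. At a node $v$ of depth less than $L$, we call Partitions$(X_v,\rho_v)$ twice and store both lists. Every part created by these calls becomes a child of $v$, with scale $\rho_v/2$. All calls use fresh randomness. Every node other than the root satisfies $\operatorname{diam}(X_v)\le\rho_v$.

**Lemma 2** *A tree has $n^{O(1)}$ nodes, whatever the random choices.*

*Proof* Let $P=X^0\supseteq X^1\supseteq\dots\supseteq X^\ell$ be the sets on a path from the root. Choose $p\in X^\ell$ and put $X^h=\{p\}$ for $h>\ell$. For $h<\ell$, suppose that $X^{h+1}$ was the $i_h$-th part of its sequence and was created in phase $N_h$. If $N_h>2$, the previous phase made $\sqrt{N_h}$ parts. So $N_h\le2i_h^2$ in all cases.

Along a sequence, the maxima $|R\cap B(x,\delta)|$ are nonincreasing, and each is at most the size of the part then removed. The $i_h$-th maximum is therefore at most $|X^h|/i_h$. The set $X^{h+4}$ lies in $R$ at that step, and its diameter is at most the value of $\delta$ used there. Hence $|X^{h+4}|\le|X^h|/i_h$. Multiplying over $h$ gives $\prod_h i_h\le n^4$, and so $\prod_hN_h\le2^\ell n^8$.

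The product of the phase numbers up to $N$ is at most $N^2$. Thus a node has at most $2N^{273}$ children created in phase $N$. Summing over the possible sequences of phases, the number of nodes of depth $\ell$ is at most

$$\sum_{(N_h)}\ \prod_{h<\ell}\frac{2N_h^{274}}{N_h}\ \le\ 2^\ell(2^\ell n^8)^{274}\Bigl(\sum_N\frac1N\Bigr)^{\ell}.$$

Finally, $\frac12+\frac14+\frac1{16}+\dots<1$ and $2^\ell\le2^L\le16n$. □

For each nonzero interpoint distance $\rho$, we build $M$ independent trees for $\rho$, where $M$ is a sufficiently large constant multiple of $\lceil\log n\rceil$. A *cell* is $P$ or the set of a leaf in any of these trees. There are at most $Mn^{O(1)}$ cells. One tree spans only $L$ scales, but the next lemma lets us pass from tree to tree without creating new sets.

**Lemma 3** *Let $A$ be a cell with $|A|\ge2$, and let $v$ be a leaf of a tree for $\operatorname{diam}(A)$. Then $X_v$ is contained in $A$ or disjoint from it.*

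*Proof* This is clear if $A=P$. Otherwise $A$ is the set of a leaf, and each ancestor of that leaf has a scale $\rho\ge\operatorname{diam}(A)$. Any two points of $X_v$ are within distance $\theta\operatorname{diam}(A)$, so their $d_\rho$-distance is zero for each such $\rho$. None of the partitions leading to $A$ separates them. □

### The Randomized Algorithm

A *region* is a pair $(A,v)$, where $A$ is a cell with $|A|\ge2$ and $v$ is a node of a tree for $\operatorname{diam}(A)$, such that $Q=A\cap X_v$ is nonempty. We call $Q$ the *set* of the region and $\rho_v$ its *scale*. In all cases $\operatorname{diam}(Q)\le\rho_v$. If $v$ is a root, then $Q=A$ and we speak of a *root region of $A$*. If $v$ is a leaf, Lemma 3 shows that $Q=X_v$, which is a cell of smaller diameter than $A$.

We use only the at most $n^2$ balls $B(c,d(c,p))$, each identified by its center and radius. Put $t=\lambda+K+K_0$. The table has an entry $\mathrm{best}(A,v,C,\kappa)$ for every region, every set $C$ of at most $t$ balls, and every $0\le\kappa\le k$. An entry with no available option has infinite cost.

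**Algorithm 3** Computing $\mathrm{best}(A,v,C,\kappa)$

```
Require: A region (A, v) with set Q, a set C of balls, and a budget κ.
Ensure:  At most κ balls that together with C cover Q, or failure.
Store the cheapest of the following options.
(a) If C covers Q: the empty set.
(b) If κ ≥ 1: one ball of smallest radius containing Q.
(c) For each B ∈ C: best(A, v, C \ {B}, κ).
(d) If v is a leaf and |Q| ≥ 2: best(Q, v', C, κ), for each
      root region (Q, v') of Q.
(e) If v is not a leaf: for each partition stored at v, each set E
      of at most K_0 balls with |C ∪ E| ≤ t, and budgets κ_w with
      |E| + Σ κ_w ≤ κ, the union of E and the sets
      best(A, w, C ∪ E, κ_w). Here w ranges over the parts of the
      partition that meet A.
```

We fill the table in increasing order of $\operatorname{diam}(A)$, then of the height of $v$, then of $|C|$. We return the cheapest entry $\mathrm{best}(P,v,\emptyset,\kappa)$ over the root regions of $P$ and all $\kappa\le k$. By induction, every finite entry meets its specification. Together with option (b), this shows that the output is always a $k$-cover.

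*Running Time* By Lemma 2 there are $n^{O(1)}$ regions, each with $n^{O(1)}$ partitions. There are at most $n^{2t}+1$ sets $C$, and $n^{O(1)}$ sets $E$. The best budgets in option (e) are found in polynomial time by adding the parts one at a time and keeping the cheapest solution for each total budget. The total time is $n^{2\lambda+O(1)}$.

*Correctness* Fix a cheapest $k$-clustering among those of density at most $\lambda$. For $Q\subseteq P$, let $\mathrm{In}(Q)$ be the family of its clusters contained in $Q$. Let $\partial(Q)$ be the family of clusters that meet $Q$ but are not contained in it.

Consider a region $(A,v)$ with set $Q$ and scale $\rho$, and put $\mu=\mathrm{cost}(\mathrm{In}(Q))/\rho$. The region is *terminal* if $|Q|=1$ or $\mu>1$. A cluster of $\partial(Q)$ is *small* if its radius is less than $\rho$. Let $Z$ be the set of centers of the small clusters if there are at most $K$ of them, and let $Z=\emptyset$ otherwise. A partition stored at $v$ is *good* for the region if it has the two properties in Lemma 1 for $\mathcal F=\mathrm{In}(Q)$ and this $Z$.

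The region is *sound* if one of the following holds:

- it is terminal;
- $v$ is a leaf;
- it has a good partition such that $(A,w)$ is sound for every part $w$ that meets $A$.

**Lemma 4** *With probability at least $3/4$, every cell with at least two points has a sound root region.*

*Proof* Fix a cell $A$. If $A\neq P$, condition on a tree that produced it. That tree is for a distance larger than $\operatorname{diam}(A)$, so it is independent of the trees for $\operatorname{diam}(A)$.

We show by induction on the height of $v$ that, given the choices made before $v$ is expanded, $(A,v)$ is unsound with probability at most $\mu/9$. We may assume that $v$ is not a leaf and that the region is not terminal. In particular, $\mu\le1$.

Consider one of the two calls at $v$. By Lemma 1, it has no good partition with probability at most $\mu/9$. If it has one, take the first. The parts are disjoint and have half the scale, so their values of $\mu$ sum to at most $2\mu$. Their subtrees use fresh randomness, so one of them is unsound with probability at most $2\mu/9$. Thus the call fails to make $(A,v)$ sound with probability at most $\mu/3$. The two calls, with their subtrees, are independent. Both fail with probability at most $\mu^2/9\le\mu/9$.

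Regions with $\mu>1$ are sound, so each root region of $A$ is unsound with probability at most $1/9$. The expected number of cells whose $M$ root regions are all unsound is at most $Mn^{O(1)}9^{-M}\le1/4$. □

Assume that the event of Lemma 4 occurs. We *select* regions from the top down, starting with a sound root region of $P$ and stopping at terminal regions. At a nonterminal region whose node is a leaf, we continue to a sound root region of its set. At any other nonterminal region, we take a good partition that makes it sound and continue to the regions of its parts. Along a path of selected regions, the sets are nested and the scale never increases. Each partition halves the scale.

**Lemma 5** *A selected region with set $Q$ has at most $K$ small clusters, and $|\partial(Q)|\le\lambda+K$.*

*Proof* We use induction from the top. Let $\rho$ be the scale of the region. For $S\in\partial(Q)$, consider the last region on the path to $Q$ whose set contains $S$. The partition chosen there splits $S$. Call that region the *origin* of $S$. A region is the origin of at most $K_0$ clusters.

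Let $S$ and $S'$ be small clusters of $\partial(Q)$, with the origin of $S$ strictly before that of $S'$. Let the origin of $S'$ have set $Q'$ and scale $\rho'$. Then $S\in\partial(Q')$ and $r_S<\rho\le\rho'$. By induction, $c_S$ belongs to the set $Z$ of that region.

Both clusters meet $Q$. So every point of $S'$ is within $r_S+\rho+2r_{S'}<4\rho$ of $c_S$. Since a good partition split $S'$, we must have $4\rho>\rho'/(128K)$, that is, $\rho'<2^{27}\rho$.

Going up the path, the partitions have scales at least $2\rho,4\rho,\dots$, so at most 26 of them have scale below $2^{27}\rho$. Counting the earliest origin as well, the small clusters have at most 27 origins. Their number is therefore at most $27K_0\le K$.

The remaining clusters of $\partial(Q)$ have radius at least $\rho$ and meet $B(x,\rho)$, for any $x\in Q$. There are at most $\lambda$ of them, by the definition of density. □

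For a selected region $(A,v)$ with set $Q$, let $C_Q=\{B(c_S,r_S):S\in\partial(Q)\}$. By Lemma 5, the table has entries for $C_Q$. We show from the bottom up that

$$\mathrm{cost}\bigl(\mathrm{best}(A,v,C_Q,|\mathrm{In}(Q)|)\bigr)\le\mathrm{cost}(\mathrm{In}(Q)). \tag{3}$$

If $|Q|=1$, the entry costs zero: use option (a) when $\mathrm{In}(Q)$ is empty and option (b) otherwise. If $\mu>1$, then $\mathrm{In}(Q)$ is nonempty, and option (b) costs at most $\operatorname{diam}(Q)\le\rho_v<\mathrm{cost}(\mathrm{In}(Q))$. At a nonterminal leaf, (3) follows from option (d) and induction.

In the remaining case, use option (e) with the chosen partition. Let $E$ consist of the balls of the clusters of $\mathrm{In}(Q)$ that it splits. Then $|E|\le K_0$ and $|C_Q\cup E|\le t$. Give the set $Q_w=A\cap X_w$ the budget $|\mathrm{In}(Q_w)|$. Since $C_{Q_w}\subseteq C_Q\cup E$, option (c) and induction bound the cost of its entry by $\mathrm{cost}(\mathrm{In}(Q_w))$. The split clusters and the families $\mathrm{In}(Q_w)$ partition $\mathrm{In}(Q)$. So the budgets are feasible and (3) holds. For $Q=P$, inequality (3) says that the output costs no more than the fixed clustering.

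Exact sampling of $u$ is unnecessary. There are $n^{O(1)}$ draws, and each matters only through which of at most $n$ parts it produces. Sampling these outcomes with $O(\log n)$ bits of accuracy changes the success probability by at most $1/4$.

**Theorem 6** *Given an $n$-point metric and integers $k,\lambda\ge1$, one can compute a $k$-cover in randomized $n^{2\lambda+O(1)}$ time that, with probability at least $1/2$, costs no more than any $k$-clustering of density at most $\lambda$. In particular, if some optimal $k$-clustering has density at most $\lambda$, the cover is optimal with probability at least $1/2$.*

## 3 The Density of Optimal Clusterings

Fix an optimal $k$-clustering, a point $x$, and $s>0$. Let $S_1,\dots,S_m$ be the clusters of radius at least $s$ that meet $B(x,s)$. Denote their centers by $c_i$, and order them so that their radii satisfy $r_1\ge\dots\ge r_m\ge s$. Then

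$$d(x,c_i)\le r_i+s\qquad\text{and}\qquad S_i\subseteq B(x,2r_i+s).$$

Consequently, for $2\le h\le m$,

$$S_{h-1}\cup S_h\cup\dots\cup S_m\subseteq B(c_{h-1},\,r_{h-1}+2r_h+2s). \tag{4}$$

By optimality, any clusters contained in one ball have total radius at most the radius of that ball. This forces the $r_i$ to decay geometrically. A count of the same kind bounds the large shared balls in [6].

**Lemma 7** *For $2\le i\le j\le m$, we have $r_i\ge2^{j-i-3}r_j$.*

*Proof* We may assume that $j\ge i+3$. Put $e_h=r_h+\dots+r_j-2s$. For $2\le h<j$, optimality and (4) give $e_{h+1}\le r_h$. Hence $e_h=r_h+e_{h+1}\ge2e_{h+1}$. Also $e_{j-2}\ge3r_j-2s\ge r_j$. It follows that $r_i\ge e_{i+1}\ge2^{j-i-3}r_j$. □

**Lemma 8** *The density of an optimal $k$-clustering has the following upper bounds.*

*(a) It is at most $\log\Gamma+5$ if the nonzero radii are within a factor $\Gamma\ge1$ of one another. This always holds with $\Gamma=\Delta$.*

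*(b) Let $d$ be the shortest-path metric of a connected graph with vertex set $P$ and positive edge lengths. If the lengths lie in $g$ intervals of the form $[2^a,2^{a+1})$, the density is at most $7g+3$. If they are within a factor $W$ of one another, it is at most $\log W+6$.*

*(c) It is at most $j+\log(1/\epsilon)+5$ if $\mathrm{OPT}_{k-j}\ge(1+\epsilon)\mathrm{OPT}_k$, where $1\le j<k$ and $0<\epsilon\le1$.*

*(d) It is at most $\log(1/\epsilon)+6$ if each cluster $S$ is at distance at least $\epsilon r_S$ from $P\setminus S$, where $0<\epsilon\le1$.*

*(e) It is at most $5^l+7$ if $P$ lies in an $l$-dimensional normed space and the clustering has the fewest clusters among the optimal ones.*

*Proof* We bound $m$, and we may assume that $m\ge4$.

(a) Lemma 7 gives $2^{m-5}\le r_2/r_m\le\Gamma$. Nonzero radii are interpoint distances, so $\Gamma=\Delta$ is always valid.

(b) Fix $i\le m-3$ and a shortest path from $x$ to $c_i$. Let $\ell_i$ be the length of its longest edge, or zero if it has no edge. Then $\ell_i\le r_i+s\le2r_i$.

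Let $y$ be the first vertex of the path with $d(x,y)\ge r_i-r_{i+1}$, or $y=c_i$ if there is none. In both cases,

$$d(x,y)\le r_i-r_{i+1}+\ell_i\qquad\text{and}\qquad d(y,c_i)\le r_{i+1}+s.$$

So $B(y,r_i+r_{i+1}+s+\ell_i)$ contains $S_i,\dots,S_m$. Optimality gives $r_{i+2}+r_{i+3}\le s+\ell_i$, and hence $\ell_i\ge r_{i+2}$.

When $i+7\le m-3$, Lemma 7 yields $\ell_{i+7}\le2r_{i+7}\le r_{i+2}/2\le\ell_i/2$. If $m\ge7g+4$, the edge lengths $\ell_1,\ell_8,\dots,\ell_{7g+1}$ would therefore need $g+1$ intervals. For the second bound, $\ell_1\ge r_3\ge2^{m-6}r_m$, and $r_m$ is at least the shortest edge length.

(c) We may assume that $m\ge j+1$. Put $h=m-j+1$, and replace $S_{h-1},\dots,S_m$ by the ball in (4). This saves $j$ balls and raises the cost by at most $r_h+2s\le3r_h$. Thus $3r_h\ge\epsilon\,\mathrm{OPT}_k\ge2\epsilon r_2$. Lemma 7 gives $2^{h-5}\le3/(2\epsilon)$, so $h\le\log(1/\epsilon)+6$.

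(d) Both $S_1$ and $S_2$ meet $B(x,s)$, so $\epsilon r_2\le2s\le2r_m$. Lemma 7 gives $2^{m-5}\le2/\epsilon$.

(e) For $i<j$ we have $d(c_i,c_j)>r_i$, since otherwise $B(c_i,r_i+r_j)$ could replace both clusters. For $i<m$, put $v_i=c_i-c_m$ and $u_i=v_i/\|v_i\|$. Then $r_i<\|v_i\|\le r_i+3r_m$. If $i<j\le m-7$, Lemma 7 gives $r_j\ge16r_m$, and

$$r_i<\|v_i-v_j\|\le(\|v_i\|-r_j)+r_j\|u_i-u_j\|+(\|v_j\|-r_j)\le r_i-r_j+6r_m+r_j\|u_i-u_j\|.$$

Hence $\|u_i-u_j\|>1/2$. The norm balls of radius $1/4$ around $u_1,\dots,u_{m-7}$ are disjoint and lie in a ball of radius $5/4$. Comparing volumes gives $m-7\le5^l$. □

Part (d) covers the stable instances of [12]. There, a solution is a partition into exactly $k$ clusters, each containing its center. An instance is *$\gamma$-stable* if one partition remains the unique optimum when the distances are multiplied by arbitrary factors in $[1,\gamma]$. Any $k$-cover can be converted in polynomial time into such a partition of no greater cost [12, Lemma 3.1]. In a $\gamma$-stable instance, each optimal cluster $S$ is farther than $(\gamma-1)r_S$ from the other points [12, Lemma 3.3, due to Gao and Reyzin]. So for $1<\gamma<2$, part (d) applies with $\epsilon=\gamma-1$.

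Combining Lemma 8 with Theorem 6 gives the following.

**Theorem 9** *In every $n$-point metric of aspect ratio $\Delta$, an optimal $k$-cover can be found with probability at least $1/2$ in $n^{2\log\Delta+O(1)}$ time. If a hypothesis of Lemma 8 holds for some optimal clustering and its parameters are given, the following times suffice, regardless of $\Delta$:*

- *$n^{2\log\Gamma+O(1)}$ in case (a);*
- *$n^{\min\{14g,\;2\log W\}+O(1)}$ in case (b);*
- *$n^{2j+2\log(1/\epsilon)+O(1)}$ in case (c);*
- *$n^{2\log(1/\epsilon)+O(1)}$ in case (d);*
- *$n^{2\cdot5^l+O(1)}$ in case (e).*

## 4 Hardness of Low-Density k-Cover

The algorithm pays a factor $n$ for the center of each remembered ball and another for its radius. We now show that both factors are needed.

In the *$h$-Orthogonal Vectors* problem, we are given $h$ lists of $N$ vectors from $\{0,1\}^D$. We must decide whether one vector can be chosen from each list so that, in every coordinate, some chosen vector is zero. The *$k$-Orthogonal Vectors hypothesis* (see [13]) states that, for every $h\ge2$ and $\xi>0$, no bounded-error randomized algorithm solves this problem in $N^{h-\xi}D^{O(1)}$ time. As in [6], we assume this hypothesis directly and use no hypothesis about satisfiability.

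Fix $t\ge2$, and let $U_1,\dots,U_t,V_1,\dots,V_t$ be $2t$ lists. Number the vectors of $V_i$ as $v_{i,0},\dots,v_{i,N-1}$. Put $k=t+tD$ and $\eta=1/(tDN)$.

We build a weighted graph from $k$ gadgets, numbered $0,\dots,k-1$. Gadget $a$ has *scale* $2^a$. The first $tD$ gadgets are *readers*, one for each pair $(i,e)$ with $1\le i\le t$ and $1\le e\le D$. The last $t$ are *main gadgets*, one for each $i$. The vertices are as follows.

- Main gadget $i$ has a *candidate* for each vector of $U_i$.
- Each reader has a candidate for each index $\beta\in\{0,\dots,N-1\}$.
- Each gadget has $k+1$ *anchors*.
- There is a *coordinate vertex* $z_e$ for each $e$.
- There is a *ladder vertex* $w_{i,e,j}$ for each reader $(i,e)$ and each $1\le j\le N-1$.

Every edge is incident with a candidate, and it belongs to the gadget of that candidate. Its length is the scale of the gadget plus a *surcharge*, which is zero unless specified.

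- Within each gadget, every candidate is joined to all other candidates and to all anchors. In a reader, the edges from candidate $\beta$ to the anchors have surcharge $\eta(N-1-\beta)$.
- The vertex $z_e$ is joined to each main candidate whose vector is zero at $e$. It is also joined to candidate $\beta$ of reader $(i,e)$ whenever $v_{i,\beta}$ is zero at $e$.
- The vertex $w_{i,e,j}$ is joined to the candidates $\beta<j$ of reader $(i,e)$. It is also joined, with surcharge $\eta Dj$, to all candidates of main gadget $i$.

Let $P$ be the vertex set, and let $d$ be the shortest-path distance truncated at $2^k$. The target cost is

$$\tau=2^k-1+\eta tD(N-1)<2^k.$$

The doubling scales, the anchors and the argument for the next claim go back to [8] and also appear in [6, 7]. The readers and ladders are new. They let a radius select a vector of $V_i$.

**Claim 10** *A $k$-cover of cost at most $\tau$ has, for every gadget $a$, a ball of radius at least $2^a$ centered at a candidate of $a$.*

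*Proof* Suppose that $a$ is the last gadget without such a ball, and designate one such ball for each later gadget. The scales of the later gadgets sum to $2^k-2^{a+1}$.

Some anchor of $a$ is not a center. A ball covering it is not centered at a candidate of $a$, since its radius would then be at least $2^a$. A shortest path from the center to this anchor therefore ends with two edges of gadget $a$, of total length at least $2^{a+1}$. If the ball is the one designated for a gadget $a'$, the path also begins with an edge of length at least $2^{a'}$. Whether or not the ball is designated, the cover costs at least $2^k>\tau$. □

Suppose that there is a $k$-cover of cost at most $\tau$. By Claim 10, it has exactly one ball per gadget. Write the radii as $2^a+y_a$, so that

$$y_a\ge0\qquad\text{and}\qquad\sum_a y_a\le\eta tD(N-1)<1.$$

A path with two or more edges from a candidate of gadget $a$ has length at least $2^a+1$. So each ball reaches other vertices only along single edges.

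Let $\beta_{i,e}$ be the center chosen in reader $(i,e)$. Its anchors force $y_{(i,e)}\ge\eta(N-1-\beta_{i,e})$. If $\beta_{i,e}\ge1$, only main gadget $i$ can cover the ladder vertex $w_{i,e,\beta_{i,e}}$. Writing $y_{(i)}$ for the excess radius of that gadget and $\beta_i=\max_e\beta_{i,e}$, we get $y_{(i)}\ge\eta D\beta_i$. Hence

$$\sum_a y_a\ \ge\ \eta tD(N-1)+\eta\sum_{i,e}(\beta_i-\beta_{i,e}).$$

So the cost is exactly $\tau$, and $\beta_{i,e}=\beta_i$ for all $i$ and $e$. Every $z_e$ is covered. Therefore the $t$ main centers and the vectors $v_{i,\beta_i}$ solve the Orthogonal Vectors instance.

Conversely, suppose that vectors $u_i\in U_i$ and $v_{i,\beta_i}\in V_i$ form a solution. In main gadget $i$, take center $u_i$ and add $\eta D\beta_i$ to the scale to obtain the radius. In reader $(i,e)$, take center $\beta_i$ and add $\eta(N-1-\beta_i)$. These balls cover all candidates, anchors and coordinate vertices. The vertex $w_{i,e,j}$ is covered by the main ball if $j\le\beta_i$, and by the reader's ball otherwise. The cost is $\tau$, which we have seen to be optimal. Assign each point to a ball containing it to obtain an optimal clustering.

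**Claim 11** *This clustering has density at most $t+2$.*

*Proof* There are $t$ main clusters. It suffices to show that a ball $B(x,s)$ meets at most two reader clusters of radius at least $s$. We may assume that $B(x,s)\ne\{x\}$.

The cluster of gadget $a$ has radius less than $2^a+1\le2^{a+1}$. So we may also assume that $s<2^{tD}$. For the same reason, at most one reader has scale at most $s$ and radius at least $s$.

The shortest paths from $x$ to the other points of $B(x,s)$ use only edges of readers of scale at most $s$. Edges of different readers meet only at a vertex $z_e$, and then both readers have coordinate $e$. So all these paths use readers of a single coordinate $e$.

Now take a reader of scale greater than $s$. Every point of its cluster is incident with one of its edges. Its cluster can therefore meet $B(x,s)$ only at $z_e$, and just one cluster contains $z_e$. □

Multiplying by $1/\eta$ makes all distances integers. For fixed $t$, they have $O(D+\log N)$ bits, the instance has $O(ND^2)$ points, and its metric can be computed in $N^3(D\log N)^{O(1)}$ time.

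Suppose that an algorithm solves the instances having an optimal clustering of density at most $t+2$, with exponent $2t-\xi$, where we may take $0<\xi\le1$. Run it twice on our instance, stopping at its time bound, and accept if it produces a $k$-cover of cost at most $\tau$. This never accepts a no instance. By Claim 11, it accepts a yes instance with probability at least $3/4$. The time is $N^{2t-\xi/2}D^{O(1)}$, contrary to the hypothesis. Setting $t=\lambda-2$ gives our last theorem.

**Theorem 12** *Assume the randomized $k$-Orthogonal Vectors hypothesis, and fix an integer $\lambda\ge4$ and a real $\xi>0$. Consider the instances with $b$-bit integer distances that have an optimal clustering of density at most $\lambda$. No algorithm finds an optimal cover for all such instances, with probability at least $1/2$, in $n^{2\lambda-4-\xi}\,b^{O(1)}$ time.*

## 5 Future Work

Under the hypothesis of Sect. 4, Theorems 6 and 12 determine the exponent in terms of density up to an additive constant. They do not determine it in terms of $\Delta$, because the readers occupy many scales. The reductions of [6, 7] give the coefficient 1 in front of $\log\Delta$, while Theorem 9 has the coefficient 2. It remains open which is correct for arbitrary real distances. It would also be useful to make the additive constant small, and to learn whether the derandomization of [6] extends to Theorem 6.
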